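\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The Optimal Error of Communication-Efficient Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed training is slowed both by straggling workers and by the cost of transmitting gradients. Gradient codes address the two problems by replicating data. The tradeoff between computation, communication and straggler tolerance is known when the gradient must be recovered exactly, but it has remained open for approximate recovery. In this work, we determine it. Suppose that the data is replicated $d$ times, messages are $m\le d$ times shorter than a gradient, and a worst-case fraction $p$ of the workers straggle. As the number of workers grows, the optimal normalized error of linear codes converges to $mp/(mp+d(1-p))$. We attain this value with an explicit code. Our matching lower bound improves on earlier bounds by a factor of order at least $m$, holds however finely the data is divided, and extends to nonlinear encoders with a bit budget.
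\end{abstract}

\section{Introduction}

Large models are usually trained by dividing the data among many workers and summing their gradients at a master node. Two costs limit the resulting speedup. The master has to wait for \emph{stragglers}, workers that respond late or not at all, and every worker has to transmit a vector as long as the model.

Gradient coding \cite{tandon} removes the need to wait. If each part of the data is stored by $d$ workers, the gradient can be recovered despite any $s=d-1$ stragglers. Ye and Abbe \cite{ye} showed that replication also saves communication: exact recovery from linear messages that are $m$ times shorter than the gradient is possible if and only if $d\ge s+m$. When a constant fraction of the workers straggle, this forces each worker to process a constant fraction of the data.

Approximate gradient codes \cite{raviv,charles,kadhe19,glasgow,jiang} accept some error in exchange for a much smaller $d$, but these codes send full-length messages. Munim and Ramamoorthy \cite{munim} recently constructed approximate codes with short messages from structured graphs and designs, and proved a worst-case lower bound for all such codes. Song and Choi \cite{song} studied quantized codes under random stragglers. For worst-case stragglers, the known upper and lower bounds do not match. When $s\gg d$, the lower bounds do not grow with $m$, and they tend to zero as the data is divided into more parts.

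We ask for the approximate counterpart of the Ye--Abbe theorem: 1) what is the smallest error for given $d$, $m$ and $s$, 2) which code attains it, and 3) can finer data partitions, random coefficients or nonlinear quantization reduce it?

\subsection{Our Contributions}

Let $p$ be the fraction of stragglers. We show that when $d$ is small compared with the numbers of stragglers and non-stragglers, the optimal error of linear codes is $(1-o(1))\eps^*$, where
\begin{equation}\label{eq:main}
\frac{\eps^*}{1-\eps^*}=\frac md\cdot\frac{p}{1-p}.
\end{equation}
Thus compression has an additive cost in $d$ for exact recovery, but a multiplicative cost for approximate recovery. To our knowledge, the sharp lower bound is new even for $m=1$.

The upper bound comes from the \emph{block frame code} (BFC), whose decoder is a fixed weighted sum. The lower bound holds for every data assignment and every number of data parts, and it allows coefficients that are hidden from the adversary. It also applies to arbitrary encoders with a bit budget, where it is tight up to a constant for fixed $p$. Finally, when $m/d\to0$, we obtain the same leading constant for worst-case gradients, and hence the optimal error floor of strongly convex training with a fixed linear code.

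\section{Preliminaries}

Vectors and matrices are written in bold, and $[n]=\{1,\ldots,n\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Let
\[
\Phi(x)=\frac{x}{1+x},\qquad x\ge0 .
\]
This function is increasing, and $\Phi(\lambda x)\ge\lambda\Phi(x)$ for $\lambda\in[0,1]$.

There are $n$ workers and $k$ data parts. Part $i$ has gradient $\bo g_i\in\RR^\ell$, and $\bo g\in\RR^{k\ell}$ is the concatenation of these vectors. The master wants
\[
\bo f=\sum_{i=1}^k\bo g_i=\bo F\bo g,\qquad \bo F=[\bo I_\ell\ \cdots\ \bo I_\ell].
\]
Up to $s$ workers straggle, where $0<s<n$. Throughout, $p=s/n$ and $q=1-p$, so that $\eps^*=\Phi(mp/(dq))$.

\subsection{Gradient Codes}

A code assigns a set of parts $A_j\subseteq[k]$ to worker $j$. It has \emph{load} $d$ if $|A_j|\le dk/n$ for all $j$. We write $N_i=\{j:i\in A_j\}$ for the set of workers that store part $i$. The average of $|N_i|$ is then at most $d$.

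The workers and the master may share a random variable $\omega$ that is independent of $\bo g$. The sets $A_j$ do not depend on $\omega$, since a secretly permuted assignment would turn worst-case stragglers into random ones. Worker $j$ sends a message $\bo y_j$ computed from $\omega$ and $(\bo g_i)_{i\in A_j}$. Given the set $T$ of non-stragglers, their messages $\bo y_T$, and $\omega$, the master outputs any estimate $\hat{\bo f}$. We define
\[
\err(T)=\frac{\EE\|\hat{\bo f}-\bo f\|^2}{k\ell},\qquad
\err_s=\max_{|T|\ge n-s}\err(T),
\]
where the expectation is over $\bo g\sim N(\bo 0,\bo I)$ and the randomness of the code. The estimate $\hat{\bo f}=\bo 0$ has error $1$.

We consider two kinds of communication constraint.
\begin{itemize}
\item A code is \emph{linear with compression $m$} if, for each $\omega$, every $\bo y_j$ is an affine function of $\bo g$ with at most $\ell/m$ real entries.
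\item A code is a \emph{$B$-bit code} if every $\bo y_j$ is discrete and $H(\bo y_j\mid\omega)\le B$ bits. Its encoders are otherwise arbitrary and may use private randomness.
\end{itemize}

For a deterministic linear code we may drop the known offsets and write $\bo y_T=\bo G_T\bo g$. The best decoder is then linear, and its error is
\begin{equation}\label{eq:frob}
\frac1{k\ell}\min_{\bo R}\|\bo R\bo G_T-\bo F\|_F^2 .
\end{equation}
Up to normalization, this is the usual least-squares error of approximate gradient coding \cite{charles,kadhe19,munim}. We treat worst-case gradients in Section~\ref{sec:worst}.

\section{Earlier Codes and Bounds}

We first review the results that are closest to ours.

\subsection{Repetition and Design Codes}

Kadhe, Koyluoglu and Ramchandran \cite{kadhe20} give the same data to groups of $d$ workers and use a linear code of dimension $m$ within each group. This works well for random stragglers. However, an adversary who delays whole groups causes error about $p$, however large $d$ is.

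For $m=1$, the same authors proposed codes based on block designs \cite{kadhe19}. A symmetric design has $k=n$ and error $\Phi\big(\frac{p}{dq}\cdot\frac{n-d}{n-1}\big)$ for every set of $s$ stragglers. Our lower bound shows that these codes are asymptotically optimal for fixed $p$ and $d=o(n)$.

\subsection{Counting Bounds}

An adversary can delay all the workers of about $s/d$ parts, whose gradients are then lost. Raviv et al.\ \cite{raviv} used this attack for $m=1$. The bound of \cite{munim} extends it to parts that retain fewer than $m$ workers. For $s\ge d$, both bounds have order $s/(dk)$ in our normalization. This is $p/d$ when $k=n$, and it vanishes as $k\to\infty$. Our adversary also removes parts, but we account for the damage that each removal does to the other parts.

\section{Block Frame Codes}

Let $1\le m\le d$ be integers with $d\mid n$ and $m\mid\ell$. We divide the workers into $d$ blocks of size $b=n/d$ and write $c(j)$ for the block of worker $j$.

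Each part is stored by exactly one worker in each block. We require that, for a uniformly random part, these $d$ workers are uniform in their blocks and pairwise independent. One can always take a part for every element of $[b]^d$. If $b\ge d$ is a prime power, then $k=b^2$ parts suffice: label the blocks by distinct elements $c\in\mathbb F_b$, and give part $(x,y)\in\mathbb F_b^2$ to worker $x+cy$ of block $c$. In either case each worker stores $k/b$ parts, so the load is $d$.

Next, fix unit vectors $\bo u_1,\ldots,\bo u_d\in\RR^m$ with
\begin{equation}\label{eq:frame}
\sum_{c=1}^d\bo u_c\bo u_c^\top=\frac dm\bo I_m .
\end{equation}
Such \emph{tight frames} exist for all $d\ge m$; the real harmonic frames are an explicit example \cite{goyal}. As in \cite{ye}, we cut each gradient into $a=\ell/m$ segments of length $m$. Let $\omega$ consist of uniformly random permutations $\pi_1,\ldots,\pi_a$ of $[d]$, and define the $a\times\ell$ matrices
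\[
\bo U_c=\begin{pmatrix}\bo u_{\pi_1(c)}^\top&&\\&\ddots&\\&&\bo u_{\pi_a(c)}^\top\end{pmatrix}.
\]
Worker $j$ sends
\begin{equation}\label{eq:enc}
\bo y_j=\bo U_{c(j)}\sum_{i\in A_j}\bo g_i\in\RR^{\ell/m}.
\end{equation}

We only use the fact that, for $c\ne c'$ and a uniform $t\in[a]$, the pair $(\pi_t(c),\pi_t(c'))$ is a uniform pair of distinct indices. The code can therefore be made deterministic by letting the $\pi_t$ run equally often through the elements of a $2$-transitive group. This is possible if $d!\mid a$, or if $d$ is a prime power and $d(d-1)\mid a$. The row spaces of the $\bo U_c$ then form an equidistant tight fusion frame, a structure known to resist erasures \cite{kutyniok}.

\subsection{Decoding}

The matrices $\bo P_c=\bo U_c^\top\bo U_c$ are orthogonal projections that sum to $(d/m)\bo I_\ell$. Without stragglers, the vectors $\bo U_{c(j)}^\top\bo y_j$ would therefore sum to $(d/m)\bo f$. Algorithm~\ref{alg} rescales the part of this sum that arrives. It does not solve a linear system.

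\begin{algorithm}
\small
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Messages from at least $n-s$ workers.}
\Output{An estimate of $\bo f$.}
Keep a set $T$ of exactly $n-s$ of these workers\;
$\beta=m/(mp+dq)$\;
return $\hat{\bo f}=\beta\sum_{j\in T}\bo U_{c(j)}^\top\bo y_j$\;
\caption{Block frame decoding.}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:upper}
A BFC decoded by Algorithm~\ref{alg} satisfies
\[
\err_s\le\eps^*=\frac{mp}{mp+dq}.
\]
\end{theorem}

All proofs are in the appendix. Much of the literature takes $k=n$. Replacing the assignment by a Ramanujan graph handles this case, at a cost that vanishes as $m$ grows.

\begin{theorem}\label{thm:square}
For the same parameters, there is a linear code with $k=n$, load $d$ and compression $m$ such that
\[
\err_s\le\Phi\left(\frac{(m+3)p}{dq}\right).
\]
\end{theorem}

\subsection{Optimality}

Our main lower bound makes no assumption on $k$, $\ell$ or the decoder. In it, $d$ and $m$ may be any positive real numbers.

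\begin{theorem}\label{thm:lower}
Consider a code of load $d$ that is either linear with compression $m$, or a $B$-bit code, in which case we set $m=\ell/(2B\ln2)$. For every $D\in[d,s]$,
\[
\err_s\ge\Big(1-\frac dD\Big)^2\,
\Phi\left(\frac md\cdot\frac{n(s-D)}{(n+D)(n-s+2D)}\right).
\]
If $|N_i|\le D$ for all $i$, then the factor $(1-d/D)^2$ can be omitted.
\end{theorem}

Let $\zeta=\sqrt{d/\min\{s,n-s\}}$. A suitable choice of $D$ gives the tradeoff in \eqref{eq:main}.

\begin{cor}\label{cor:main}
Every code as in Theorem~\ref{thm:lower} has $\err_s\ge(1-6\zeta)\eps^*$. In particular, for integers $1\le m\le d$ with $d\mid n$,
\[
(1-6\zeta)\,\eps^*\le\inf\err_s\le\eps^*,
\]
where the infimum is over all $k$, all $\ell$, and all linear codes with load $d$ and compression $m$. The same bounds hold for the infimum over deterministic codes.
\end{cor}

Some condition on $d/s$ is necessary, since zero error is possible when $d\ge s+m$. For a concrete example, take $n=1010$, $s=202$, $d=10$ and $m=4$. A BFC has error at most $0.091$, and every linear code with these parameters that stores each part at most ten times has error at least $0.084$.

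Finding the worst set of stragglers is NP-hard in general \cite{charles}, so one might hope for smaller error against efficient adversaries. However, the following attack needs only the ability to sample a data part and look up its workers.

\begin{theorem}\label{thm:sample}
Consider a code as in Theorem~\ref{thm:lower} with $|A_j|=dk/n$ for all $j$, where $d<n$. Draw $h$ parts independently and uniformly, and delay every worker that stores one of them. Each worker survives with probability $\rho_h=(1-d/n)^h$, and the set $T$ of survivors satisfies
\[
\EE\err(T)\ge\Phi\left(\Big(1-\frac dn\Big)\frac md\cdot\frac{1-\rho_h}{\rho_h}\right)\ge\Phi\Big(\frac{mh}{n}\Big).
\]
\end{theorem}

Up to the factor $1-d/n$, this is \eqref{eq:main} at the expected fraction of stragglers. If also $|N_i|\le d$ for all $i$, then the choice $h=\lfloor s/d\rfloor$ never delays more than $s$ workers. It gives $\err_s\ge\eps^*/4$ throughout the range $d\le s\le n/2$.

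\subsection{Quantized Messages}

Corollary~\ref{cor:main} applies to every method of compressing a worker's gradients to $B$ bits. Rounding the messages of a BFC comes close to this bound.

\begin{theorem}\label{thm:bits}
Let $1\le m\le d$ be integers with $d\mid n$ and $m\mid\ell$, and let $B=\frac{\ell}{2m}\log_2(23/p)$. There is a $B$-bit code of load $d$ with
\[
\err_s\le\Phi\left(\frac{5mp}{4dq}\right).
\]
\end{theorem}

For fixed $p$ and $d=o(n)$, the optimal error at these budgets is therefore $\Theta(\ell/(Bd))$.

\subsection{Worst-Case Gradients}\label{sec:worst}

The error \eqref{eq:frob} averages over the directions of $\bo g$. When $m/d$ is small, the worst direction gives the same leading constant. Let $\bar{\bo g}=\bo f/k$.

\begin{theorem}\label{thm:worst}
(i) Suppose that $\zeta<1/6$. For every deterministic linear code with load $d$ and compression $m$, there are a set $T$ with $|T|\ge n-s$ and a vector $\bo z\neq\bo 0$ such that
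\[
\bo G_T\bo z=\bo 0,\qquad \|\bo F\bo z\|^2\ge(1-6\zeta)\,\eps^*\,k\|\bo z\|^2 .
\]
(ii) Let $1\le m\le d\le\ell$ be integers with $d\mid n$ and $m\mid\ell$, and suppose that $\eta=24\sqrt{m/d}<q$. There is a deterministic linear code with load $d$ and compression $m$ such that, for all $\bo g$ and all sets of at most $s$ stragglers,
\[
\|\hat{\bo f}-\bo f\|^2\le\frac md\cdot\frac{pq+\eta}{(q-\eta)^2}\cdot k\sum_{i=1}^k\|\bo g_i-\bar{\bo g}\|^2 .
\]
\end{theorem}

This determines how well one can train with a fixed code. Consider losses $\mathcal L_1,\ldots,\mathcal L_k$ on $\RR^\ell$ whose average $\mathcal L$ is $L$-smooth and $\mu$-strongly convex, and which satisfy $\frac1k\sum_i\|\nabla\mathcal L_i-\nabla\mathcal L\|^2\le\sigma^2$ everywhere. In each iteration, the master chooses a point and receives the non-stragglers' coded gradients at that point. It has no other access to the losses.

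\begin{cor}\label{cor:train}
In the setting of Theorem~\ref{thm:worst}(ii), fix $p$ and let $m/d\to0$ and $d/n\to0$. Put
\[
\Delta=\frac{mp}{dq}\cdot\frac{\sigma^2}{2\mu}.
\]
With the code of that theorem, gradient descent with step size $1/L$ has limiting excess loss at most $(1+o(1))\Delta$, for every sequence of straggler sets. Conversely, suppose that one deterministic linear code with load $d$ and compression $m$ is used in all iterations. Then, for every algorithm and every number of iterations, some losses and stragglers force expected excess loss at least $(1-o(1))\Delta$.
\end{cor}

\section{Conclusion}

We determined the asymptotically optimal error of linear gradient codes under worst-case stragglers, as a function of the load and the message length. It is attained by an explicit code with a simple decoder. Finer partitions and random coefficients do not improve it, and nonlinear encoders obey the same law up to constants for a fixed fraction of stragglers.

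Several finer questions remain. We do not know the sharp error when $s$ is comparable to $d$, or when $k=n$ and $m$ is bounded. For $B$-bit codes, our bounds differ by a factor of order $\log(2/p)$. Finally, the lower bound in Corollary~\ref{cor:train} does not cover codes that change between iterations.

\appendices
\section{Proof of Main Results}

We begin with the upper bounds. They depend on the assignment only through the mean and variance of the number of surviving copies of a part.

\begin{lemma}\label{lem:moment}
Suppose that each part is stored once in each block and that each worker stores $k/b$ parts. Let $|T|=n-s$. Suppose that, for a uniform $i\in[k]$, the variable $X=|N_i\cap T|$ has variance at most $\theta dpq$, where $\theta\ge1$. Use the messages \eqref{eq:enc} and Algorithm~\ref{alg} with the weight $\beta=\alpha m/(dq)$, where $\alpha\in\RR$. Then
\[
\err(T)\le(1-\alpha)^2+\alpha^2\,\frac{(m+\theta-1)p}{dq}.
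\]
\end{lemma}

\begin{IEEEproof}
Each $\bo P_c$ is a projection of rank $\ell/m$. Taking squared Frobenius norms in \eqref{eq:frame} gives $\sum_{c\ne c'}(\bo u_c^\top\bo u_{c'})^2=d^2/m-d$. By the choice of the permutations, for $c\ne c'$,
\[
\frac1\ell\,\EE\tr(\bo P_c\bo P_{c'})=\kappa:=\frac{d-m}{m^2(d-1)}\le\frac1{m^2}.
\]
If $d=1$, we set $\kappa=0$.

We have $\hat{\bo f}=\beta\sum_i\bo M_i\bo g_i$, where $\bo M_i=\sum_{j\in N_i\cap T}\bo P_{c(j)}$. The terms of $\bo M_i$ come from distinct blocks, so
\begin{align*}
\err(T)&=\frac1{k\ell}\sum_{i=1}^k\EE\|\bo I-\beta\bo M_i\|_F^2\\
&=1-\frac{2\beta}m\EE X+\beta^2\Big(\frac{\EE X}m+\kappa\,\EE[X(X-1)]\Big).
\end{align*}
Double counting gives $\EE X=|T|/b=dq$. Therefore
\[
\EE[X(X-1)]\le d(d-1)q^2+(\theta-1)dpq .
\]
Substituting these values and the value of $\beta$, we obtain
\[
\err(T)\le1-2\alpha+\alpha^2\Big(\frac m{dq}+1-\frac md+\frac{(\theta-1)p}{dq}\Big).
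\]
Since $1/q-1=p/q$, this is the claimed bound.
\end{IEEEproof}

For $x\ge0$, the minimum of $(1-\alpha)^2+\alpha^2x$ is $\Phi(x)$, attained at $\alpha=1/(1+x)$. We use this choice in the next three proofs.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let $q_c$ be the fraction of block $c$ that lies in $T$. The $q_c$ have average $q$. By pairwise independence and concavity, the variance of $X$ is $\sum_cq_c(1-q_c)\le dpq$. Apply Lemma~\ref{lem:moment} with $\theta=1$. The optimal $\alpha$ corresponds to $\beta=m/(mp+dq)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:square}]
For $d=1$, the BFC with parts indexed by $[b]^d$ already has $k=n$. Let $d\ge2$. Hall, Puder and Sawin \cite{hps} show that, for every $b$, every connected $d$-regular bipartite graph has a $b$-fold covering whose new adjacency eigenvalues have absolute value at most $2\sqrt{d-1}$. Apply this to $K_{d,d}$. Regard one side of the covering as the parts and the other as the workers, with the fibers as the blocks. Each part has one worker in each block, and each worker has $d=k/b$ parts.

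The eigenvalues of $K_{d,d}$ are $d$ and $-d$, once each, and $0$. Hence the biadjacency matrix of the covering has norm at most $2\sqrt{d-1}$ on vectors with zero sum. The centered indicator vector of $T$ has squared norm $npq$, so $X$ has variance at most $4dpq$. Apply Lemma~\ref{lem:moment} with $\theta=4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bits}]
In a BFC, given $\omega$, each message entry is $N(0,k/b)$. Round it to one of the two adjacent multiples of $\sqrt{pk/b}$, independently and without bias. Given $\bo g$ and $\omega$, the rounding errors are independent and centered, with variance at most $pk/(4b)$. The rows of each $\bo U_c$ are unit vectors, so rounding increases $\err(T)$ by at most
\[
\frac{\beta^2}{k\ell}\cdot qn\cdot\frac\ell m\cdot\frac{pk}{4b}=\alpha^2\frac{mp}{4dq}.
\]
Adding this to Lemma~\ref{lem:moment} with $\theta=1$ and optimizing $\alpha$ gives the error bound.

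Each entry is now described by an integer with variance $v\le1/p+1/4$. An integer variable with variance $v$ has entropy at most $\frac12\log_2(2\pi e(v+1/12))$ \cite{cover}. This is at most $\frac12\log_2(23/p)$, and each message has $\ell/m$ entries.
\end{IEEEproof}

We now turn to the lower bounds. Fix a code as in Theorem~\ref{thm:lower}. For $T\subseteq[n]$, define
\begin{gather*}
\hat{\bo g}_T=\EE[\bo g\mid\bo y_T,\omega],\qquad
\bo K_T=\EE[\hat{\bo g}_T\hat{\bo g}_T^\top],\\
\gamma(T)=\frac{\tr(\bo F\bo K_T\bo F^\top)}{k\ell}.
\end{gather*}
Thus $\gamma(T)$ is the fraction of the variance of $\bo f$ explained by the workers in $T$. Let $\bo E_i$ be the $\ell\times k\ell$ matrix with $\bo E_i\bo g=\bo g_i$, so that $\bo F=\sum_i\bo E_i$. We need only four properties of the encoders.

\begin{lemma}\label{lem:K}
For every $T\subseteq[n]$, the following hold.
\begin{enumerate}
\item[(a)] We have $0\le\gamma(T)\le1$ and $\err(T)\ge1-\gamma(T)$.
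\item[(b)] If $T'\subseteq T$, then $\bo K_{T'}\preceq\bo K_T$.
\item[(c)] If $N_i\cap T=\emptyset$, then $\bo K_T\bo E_i^\top=\bo 0$.
\item[(d)] We have $\tr\bo K_T\le|T|\ell/m$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The best estimate of $\bo f$ is $\bo F\hat{\bo g}_T$, and its mean squared error is $k\ell(1-\gamma(T))$. This gives (a). For (b), we have $\hat{\bo g}_{T'}=\EE[\hat{\bo g}_T\mid\bo y_{T'},\omega]$, and we apply Jensen's inequality in each direction. In (c), $\bo g_i$ is independent of $(\bo y_T,\omega)$, so $\bo E_i\hat{\bo g}_T=\bo 0$.

For (d), first consider a linear code. Given $\omega$, the vector $\hat{\bo g}_T$ is the orthogonal projection of $\bo g$ onto a subspace of dimension at most $|T|\ell/m$, which proves the bound.

Now consider a $B$-bit code, and measure information in nats. Let $g^{(u)}$ be the $u$th scalar entry of $\bo g$. It can be estimated from $(\bo y_T,\omega)$ with mean squared error $1-(\bo K_T)_{uu}$. The Gaussian rate-distortion bound \cite{cover} gives
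\[
I(g^{(u)};\bo y_T,\omega)\ge-\tfrac12\ln\big(1-(\bo K_T)_{uu}\big)\ge\tfrac12(\bo K_T)_{uu}.
\]
The entries of $\bo g$ are independent of each other and of $\omega$. Summing over $u$ therefore gives
\[
\tfrac12\tr\bo K_T\le I(\bo g;\bo y_T,\omega)\le H(\bo y_T\mid\omega)\le|T|B\ln2 .
\]
This is (d) with $m=\ell/(2B\ln2)$.
\end{IEEEproof}

The next lemma is the main step. A single part carries only a $1/k$ fraction of the variance of $\bo f$. Nevertheless, delaying its workers reduces $\gamma$, on average, by an amount that does not depend on $k$. The proof uses the variational argument underlying Schur complements of semidefinite matrices \cite{anderson}.

\begin{lemma}\label{lem:drop}
For every $T\subseteq[n]$ and every $x\in\RR$,
\[
\frac1k\sum_{i=1}^k\big(\gamma(T)-\gamma(T\setminus N_i)\big)\ge2x\gamma(T)-\frac{x^2|T|}{m}.
\]
In particular, for $T\neq\emptyset$ the left side is at least $m\gamma(T)^2/|T|$.
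\end{lemma}

\begin{IEEEproof}
Write $\bo K=\bo K_T$ and $\bo W_i=\bo K-\bo K_{T\setminus N_i}$. By Lemma~\ref{lem:K}(b) and (c), $\bo W_i\succeq\bo 0$ and $\bo W_i\bo E_i^\top=\bo K\bo E_i^\top$. Expanding
\[
\tr\big((\bo F-kx\bo E_i)\bo W_i(\bo F-kx\bo E_i)^\top\big)\ge0
\]
therefore gives
\begin{align*}
\tr(\bo F\bo W_i\bo F^\top)\ge{}&2kx\tr(\bo F\bo K\bo E_i^\top)\\
&-k^2x^2\tr(\bo E_i\bo K\bo E_i^\top).
\end{align*}
The left side equals $k\ell(\gamma(T)-\gamma(T\setminus N_i))$. Moreover,
\[
\sum_i\tr(\bo F\bo K\bo E_i^\top)=k\ell\gamma(T),\quad
\sum_i\tr(\bo E_i\bo K\bo E_i^\top)=\tr\bo K .
\]
Sum over $i$, divide by $k^2\ell$, and apply Lemma~\ref{lem:K}(d). For the last claim, take $x=m\gamma(T)/|T|$.
\end{IEEEproof}

We apply this lemma repeatedly. As $T$ shrinks, removing a part costs fewer stragglers and does more damage. The two effects together produce the sharp factor $p/(1-p)$.

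\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda$ denote the argument of $\Phi$ in the theorem, so that
\[
\Lambda=\frac{mn}d\Big(\frac1{n-s+2D}-\frac1{n+D}\Big).
\]

\emph{Case 1: $|N_i|\le D$ for all $i$.} In this case we assume only that $0<D\le s$. Start with $T=[n]$, and perform the following step as long as $t=|T|$ is at least $n-s+D$. If we ever reach $\gamma(T)=0$, then $\err_s\ge1$ and we are done, so assume that this does not happen.

By the load constraint, the average of $|N_i\cap T|$ over $i$ is at most $dt/n$. By Lemma~\ref{lem:drop}, the average of $\gamma(T)-\gamma(T\setminus N_i)$ is at least $m\gamma(T)^2/t>0$. Parts with $N_i\cap T=\emptyset$ contribute zero to both averages. Hence there is a part $i$ with $r=|N_i\cap T|\in[1,D]$ such that $T'=T\setminus N_i$ satisfies
\[
\gamma(T)-\gamma(T')\ge\frac{mn}d\cdot\frac r{t^2}\,\gamma(T)^2 .
\]
Since $\gamma(T')\le\gamma(T)$ and $(t-r+D)(t+D)\ge t^2$,
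\begin{align*}
\frac1{\gamma(T')}-\frac1{\gamma(T)}&\ge\frac{mn}d\cdot\frac r{t^2}\\
&\ge\frac{mn}d\Big(\frac1{|T'|+D}-\frac1{|T|+D}\Big).
\end{align*}
Replace $T$ by $T'$.

The process ends with $n-s\le|T|<n-s+D$. The inequalities telescope, and $\gamma([n])\le1$, so $1/\gamma(T)\ge1+\Lambda$. By Lemma~\ref{lem:K}(a), $\err(T)\ge\Phi(\Lambda)$.

\emph{Case 2: general assignments.} We may assume that $D>d$. Let $J=\{i:|N_i|\le D\}$ and $\lambda=|J|/k$. By Markov's inequality, $\lambda\ge1-d/D$. Append the gradients of the parts outside $J$ to $\omega$, and subtract their sum from $\hat{\bo f}$. This gives a code for the parts in $J$ with load $d/\lambda$. It satisfies the same communication constraint, because affine messages remain affine and conditioning does not increase entropy. Its unnormalized error is unchanged. Case 1 now gives
\[
\err_s\ge\lambda\,\Phi(\lambda\Lambda)\ge\lambda^2\,\Phi(\Lambda),
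\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
For the lower bound, we may assume that $\zeta<1/6$. Take $D=\zeta\min\{s,n-s\}$, so that $d/D=\zeta$ and $d\le D\le s$. The ratio of $\Lambda$ to $mp/(dq)$ is
\[
\frac n{n+D}\cdot\frac{s-D}s\cdot\frac{n-s}{n-s+2D}\ge1-4\zeta .
\]
Thus $\err_s\ge(1-\zeta)^2(1-4\zeta)\eps^*\ge(1-6\zeta)\eps^*$. The upper bound is Theorem~\ref{thm:upper}, and the code is deterministic if we take $\ell=m\cdot d!$ and use each permutation once.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sample}]
Let $T_t$ be the set of survivors after $t$ draws, and let $\Gamma_t=\EE\gamma(T_t)$. Then $\EE|T_t|=n\rho_t$, and $\Gamma_t$ is nonincreasing. Apply Lemma~\ref{lem:drop} conditionally on $T_t$, with the deterministic value $x=m\Gamma_t/(n\rho_t)$. Taking expectations gives
\[
\Gamma_t-\Gamma_{t+1}\ge\frac{m\Gamma_t^2}{n\rho_t}.
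\]
If $\Gamma_h=0$, we are done. Otherwise $1/\Gamma_{t+1}-1/\Gamma_t\ge m/(n\rho_t)$ for $t<h$, and so
\[
\frac1{\Gamma_h}-1\ge\frac mn\sum_{t=0}^{h-1}\frac1{\rho_t}
=\Big(1-\frac dn\Big)\frac md\cdot\frac{1-\rho_h}{\rho_h}.
\]
The sum is at least $h$, and $\EE\err(T_h)\ge1-\Gamma_h$. Both bounds follow.
\end{IEEEproof}

It remains to treat worst-case gradients. For this we need projections whose weighted sums are all close to multiples of the identity.

\begin{lemma}\label{lem:proj}
Let $1\le m\le d\le\ell$ be integers with $m\mid\ell$. There are orthogonal projections $\bo P_1,\ldots,\bo P_d$ on $\RR^\ell$, each of rank $a=\ell/m$, such that for all $w\in[0,1]^d$,
\[
\Big\|\sum_{c=1}^dw_c\Big(\bo P_c-\frac1m\bo I\Big)\Big\|\le24\sqrt{d/m}.
\]
\end{lemma}

\begin{IEEEproof}
Choose the projections independently and uniformly. By convexity, it suffices to consider indicators of sets $C\subseteq[d]$.

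Fix a unit vector $\bo v$, and let $Z=\bo v^\top\bo P_c\bo v$. If $R\sim\chi^2_\ell$ is independent of $Z$, then $ZR\sim\chi^2_a$. Since $\EE R=\ell$, Jensen's inequality gives $\EE e^{t\ell Z}\le\EE e^{tZR}$ for every real $t$. Hence the moment generating function of $Y=\ell\sum_{c\in C}\bo v^\top\bo P_c\bo v$ is at most that of $\chi^2_{a|C|}$. The Chernoff bounds for chi-square variables \cite{lm} therefore apply to $Y$, and for $x>0$,
\[
\Pr\Big(\big|Y-a|C|\big|>2\sqrt{adx}+2x\Big)\le2e^{-x}.
\]
For $x=4\ell$, the deviation is at most $12\ell\sqrt{d/m}$.

The unit sphere has a $1/4$-net of size at most $9^\ell$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net \cite{vershynin}. A union bound over the net and the sets $C$ gives failure probability at most $2\cdot9^\ell\,2^d e^{-4\ell}<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:worst}]
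For (i), equip the code with its optimal decoder, and take $T$ with $\err(T)\ge(1-6\zeta)\eps^*$ from Corollary~\ref{cor:main}. Let $\bo Q$ be the orthogonal projection onto $\ker\bo G_T$. By \eqref{eq:frob}, $\err(T)=\|\bo F\bo Q\|_F^2/(k\ell)$. The matrix $\bo F\bo Q$ has $\ell$ rows, so $\|\bo F\bo Q\|^2\ge k\err(T)>0$. A top right singular vector of $\bo F\bo Q$ lies in $\ker\bo G_T$ and is the required $\bo z$.

For (ii), use the BFC assignment and the messages \eqref{eq:enc}. Now let the rows of $\bo U_c$ be an orthonormal basis for the range of the projection $\bo P_c$ from Lemma~\ref{lem:proj}. Keep exactly $n-s$ messages, and define $q_c$ and $\bo M_i$ as before. Let
\[
\bo S=\frac1k\sum_i\bo M_i=\sum_cq_c\bo P_c .
\]
Lemma~\ref{lem:proj} gives $\bo S\succeq\frac dm(q-\eta)\bo I$. We decode by $\hat{\bo f}=\bo S^{-1}\sum_{j\in T}\bo U_{c(j)}^\top\bo y_j$. Since the matrices $\bo M_i-\bo S$ sum to zero,
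\[
\hat{\bo f}-\bo f=\bo S^{-1}\sum_i(\bo M_i-\bo S)(\bo g_i-\bar{\bo g}).
\]
By pairwise independence, the identity $\bo P_c^2=\bo P_c$, and Lemma~\ref{lem:proj},
\begin{align*}
\frac1k\sum_i(\bo M_i-\bo S)^2&=\sum_cq_c(1-q_c)\bo P_c\\
&\preceq\frac dm(pq+\eta)\bo I .
\end{align*}
Hence the matrix $[\bo M_1-\bo S\ \cdots\ \bo M_k-\bo S]$ has squared norm at most $k\frac dm(pq+\eta)$. Multiplying by $\|\bo S^{-1}\|^2$ proves the bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:train}]
By Theorem~\ref{thm:worst}(ii), the gradient error $\bo e=\hat{\bo f}/k-\nabla\mathcal L(\bo x)$ satisfies $\|\bo e\|^2\le(1+o(1))2\mu\Delta$ at every point $\bo x$. For $\bo x^+=\bo x-\hat{\bo f}/(kL)$, smoothness gives
\[
\mathcal L(\bo x^+)\le\mathcal L(\bo x)-\frac{\|\nabla\mathcal L(\bo x)\|^2}{2L}+\frac{\|\bo e\|^2}{2L}.
\]
Strong convexity gives $\|\nabla\mathcal L(\bo x)\|^2\ge2\mu(\mathcal L(\bo x)-\min\mathcal L)$. Each step therefore multiplies the excess loss by at most $1-\mu/L$ and adds at most $(1+o(1))\mu\Delta/L$. This proves the upper bound.

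For the converse, take $T$ and $\bo z$ from Theorem~\ref{thm:worst}(i), scaled so that $\|\bo z\|^2=k\sigma^2$. Let $\bar{\bo z}=\bo F\bo z/k$, and delay the workers outside $T$ in every iteration. Both families
\[
\mathcal L_i^\pm(\bo x)=\frac\mu2\|\bo x\|^2\pm\bo z_i^\top\bo x
\]
satisfy the assumptions. Since $\bo G_T\bo z=\bo 0$, they produce the same received messages at every point, so the output of the algorithm has the same distribution under both. Their excess losses at $\bo x$ are $\frac\mu2\|\bo x\pm\bar{\bo z}/\mu\|^2$, and the average of these two values is at least
\[
\frac{\|\bar{\bo z}\|^2}{2\mu}\ge(1-6\zeta)\,\eps^*\frac{\sigma^2}{2\mu}=(1-o(1))\Delta .
\]
One of the two families therefore has at least this expected excess loss.
\end{IEEEproof}

\end{document}
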